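\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TECE}{\mathrm{TECE}}
\newcommand{\EECE}{\mathrm{EECE}}
\newcommand{\PECE}{\mathrm{PECE}}
\newcommand{\PP}{\mathcal{P}([0,1])}

\title{How well can epistemic calibration be measured?\\ Minimax rates for a shared ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second-order classifier is usually audited by evaluating one ensemble of $K$ sampled models on $N$ labelled inputs. Hoarau proposed the True Epistemic Calibration Error (TECE) as the target of such an audit, and stated that a binned estimator converges to it in an iterated limit under Lipschitz assumptions. We show that this estimator can converge to the wrong value, because a shared ensemble leaks information about the labels. We replace it by a penalized estimator that converges almost surely whenever $N$ and $K$ both grow, without any regularity assumption. The same estimator is minimax optimal, up to constant factors, for every concave modulus of continuity and every Wasserstein distance $W_q$ with $1\le q<\infty$, and it needs to know neither. For $\alpha$-H\"older calibration functions the optimal rate is $(\log N)^{-2\alpha}+K^{-\alpha/(q+\alpha)}$. When the predictions lie in a known parametric family of dimension at most $4\alpha$, the optimal rate becomes $N^{-1/2}+K^{-\alpha/(1+\alpha)}$.
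\end{abstract}

\section{Introduction}\label{section:intro}

Bayesian networks, dropout and randomized ensembles return a distribution over class probabilities. Before such a distribution informs a decision, one would like to check it against labelled data. Hoarau~\cite{hoarau} calls a model \emph{epistemically calibrated} when its mean prediction is correct conditionally on the whole predicted distribution, and measures departures from this property by the TECE. The main theorem of~\cite{hoarau} asserts that the TECE is the iterated limit of a binned statistic, the Expected Epistemic Calibration Error (EECE). It does not say how many labels or ensemble members an audit needs. Three families of methods bear on that question.

Local averaging compares labels at nearby predictions. Binning is consistent for first-order classifiers~\cite{vaicenavicius}, and debiased bins give minimax optimal tests~\cite{lee}. Chatterjee and Barber~\cite{chatterjee} multiply the residuals of consecutive predictions, in the spirit of nearest-neighbour variance estimation~\cite{devroye}, and obtain consistency without smoothness. For regression on infinite-dimensional covariates, the optimal rates are known to be logarithmic~\cite{meister}. These results assume that the conditioning variable is observed exactly.

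Variational methods write a calibration error as the largest reduction in loss that post-processing can achieve~\cite{berta25,berta26}. Restricting the post-processing to Lipschitz maps~\cite{blasiok-loss} gives a quantity tied to smooth calibration~\cite{kakade,blasiok-distance}, which is stable under small changes of the predictions. For a fixed Lipschitz constant, however, it is no longer the calibration error.

Higher-order calibration compares the predicted spread with the spread of the true probabilities, using several labels per input~\cite{ahdritz}. Ciosek et al.~\cite{ciosek} estimate a two-moment error of this kind at a nearly parametric rate. Their target is the error of a predictor to which a fixed amount of noise has been added, and they condition on two observed scores.

The TECE conditions on a distribution that is seen only through samples, and the same sampled models are used at every input. Their sampling errors can then be correlated with the labels, and more labels do not average them out. We determine the cost of this effect.
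\begin{itemize}
\item We give a calibrated model that meets the Lipschitz assumptions of~\cite{hoarau} and whose EECE tends to $1/4$.
\item We prove an impossibility theorem that limits the accuracy of every estimator in terms of $N$, $K$ and the confidence level.
\item We construct the \emph{Penalized Epistemic Calibration Error} (PECE). It is strongly consistent for every model and every data distribution, and it attains the lower bound on all our smoothness classes at once.
\item We obtain polynomial rates for parametric second-order models, including last-layer Laplace approximations.
\end{itemize}
To our knowledge these are the first finite-sample bounds for estimating the TECE from a shared ensemble. Section~\ref{section:background} fixes the setting and examines the EECE. Section~\ref{section:main} contains the matching bounds, Section~\ref{section:param} treats parametric models, and Section~\ref{section:conclusion} discusses their scope. Proofs are in Appendix~\ref{app:proofs}.

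\section{Epistemic Calibration \& Shared Ensembles}\label{section:background}

We recall the target and the estimator of~\cite{hoarau}, and explain why they can disagree.

\subsection{Epistemic calibration}

An \emph{instance} consists of a distribution $P_{X,Y}$ on $\mathcal X\times\{0,1\}$ and a distribution $\Pi$ over classifiers $h:\mathcal X\to[0,1]$, with $(h,x)\mapsto h(x)$ measurable. We write $\Pi(x)\in\PP$ for the law of $h(x)$ when $h\sim\Pi$. Its distribution function, mean and variance are $F_x$, $\Delta(x)$ and $EU(x)$. For $\Psi\in\PP$, with distribution function $F_\Psi$ and mean $\Delta_\Psi$, set
\[
r(\Psi):=P(Y=1\mid \Pi(X)=\Psi),\qquad b(\Psi):=r(\Psi)-\Delta_\Psi .
\]

\begin{definition}[True Epistemic Calibration Error~\cite{hoarau}]
\[
\TECE:=\E_X\Big|\E_{h\sim\Pi}\big[(r(\Pi(X))-h(X))^2\big]-EU(X)\Big|=\E\big[b(\Pi(X))^2\big].
\]
\end{definition}
The second equality is the bias-variance identity behind~\cite[Proposition~1]{hoarau}.

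The auditor receives i.i.d.\ pairs $(x_n,y_n)_{n\le N}$ from $P_{X,Y}$ and, independently, an ensemble $H=(h_1,\dots,h_K)$ of i.i.d.\ draws from $\Pi$. An \emph{estimator} is any measurable, possibly randomized, function of these. We write $\hat\Pi(x)$, $\hat F_x$ and $\hat\Delta(x)$ for the empirical law, distribution function and mean of $h_1(x),\dots,h_K(x)$.

\subsection{The Expected Epistemic Calibration Error}

Partition $[0,1]^K$ into bins $I_1,\dots,I_M$, and let $B_m$ contain the indices $n$ with $(h_j(x_n))_{j\le K}\in I_m$. Let $\mathrm{acc}_m$, $\mathrm{conf}_{j,m}$ and $\mathrm{trust}_m$ be the averages of $y_n$, $h_j(x_n)$ and $EU(x_n)$ over $B_m$. Then
\[
\EECE:=\sum_{m=1}^M\frac{|B_m|}{N}\Big|\frac1K\sum_{j=1}^K(\mathrm{acc}_m-\mathrm{conf}_{j,m})^2-\mathrm{trust}_m\Big|.
\]
Theorem~3 of~\cite{hoarau} states that $\lim_M\lim_K\lim_N\EECE=\TECE$ almost surely, provided that $r$ and $\nu(\Psi):=\E_{\phi\sim\Psi}(r(\Psi)-\phi)^2$ are Lipschitz and the bins are convex with vanishing diameter. Its proof treats the bin of the prediction vector as a function of $\Pi(X)$. The vector can carry more information than this law does.

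\begin{proposition}\label{prop:counter}
There is an instance with two inputs, with $r$ and $\nu$ Lipschitz and $\TECE=0$, whose two prediction vectors differ by $1/2$ in every coordinate. For all partitions that separate these vectors, the $\EECE$ does not depend on $N$ or $M$ and tends almost surely to $1/4$ as $K\to\infty$.
\end{proposition}

Any grid that cuts a coordinate at $1/2$ separates the two vectors, as does any partition of diameter below $1/2$ in an $\ell_q$ norm, normalized or not. The excess is a grouping loss in the sense of~\cite{kull}. Sorting the vectors is not enough to remove it: for odd $K$, the two values of $\hat\Delta$ in the example always lie on opposite sides of $1/2$.

\section{Measuring Epistemic Calibration}\label{section:main}

We measure regularity in the Wasserstein distances $W_q$, $1\le q<\infty$. Between two empirical laws with $K$ points each, $W_q$ is the normalized $\ell_q$ distance between the sorted prediction vectors. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. The H\"older moduli are $\min(1,Lt^\alpha)$ with $L\ge1$ and $0<\alpha\le1$.

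\begin{definition}[Smoothness class]
$\mathcal C(\omega,q)$ is the set of instances with a version of $r$ such that $|r(\Psi)-r(\Psi')|\le\omega(W_q(\Psi,\Psi'))$ for all $\Psi,\Psi'\in\PP$.
\end{definition}

Nothing is assumed about the distribution of $\Pi(X)$. Throughout, $N\ge3$, $K\ge1$, $\beta\in(0,1/5]$ is a failure probability, and $\ell:=\log(1/\beta)$. Let $s_K\in(0,1]$ be the unique solution of
\begin{equation}\label{eq:scale}
s_K^q\,\omega(s_K)=\delta,\qquad \delta:=\min\big(1,\sqrt{\ell/K}\big).
\end{equation}
We will show that the optimal error at confidence $1-\beta$ has the order of
\begin{equation}\label{eq:rate}
\rho:=\omega\Big(\frac1{\log N}\Big)^2+\omega(s_K)^2+\min\big(1,\sqrt{\ell/N}\big).
\end{equation}
For a fixed H\"older modulus and fixed $\beta$, this reads
\[
\rho\asymp(\log N)^{-2\alpha}+K^{-\alpha/(q+\alpha)}.
\]

\subsection{An impossibility theorem}

\begin{theorem}\label{thm:lower}
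There is a universal constant $c>0$ with the following property. For all $\omega,q,N,K,\beta$ and every estimator $\hat T$, some instance in $\mathcal C(\omega,q)$ with $\mathcal X\subseteq\mathbb R^2$ satisfies
\[
P\big(|\hat T-\TECE|\ge c\rho\big)>\beta .
\]
This remains true if the estimator is given the exact functions $\Delta$ and $EU$.
\end{theorem}

The first term of~\eqref{eq:rate} reflects the metric entropy of $\PP$, as in functional regression~\cite{meister}. It persists when $\Pi$ is known.

The second term comes from the shared ensemble, and it persists when $P_{X,Y}$ is known. A sample of $K$ models cannot detect a tilt of $\Pi$ of size $\delta$. Such a tilt can move the predictions at positive examples while leaving those at negative examples in place. If the predictions occupy a window of width $w$, the label frequencies change by about $\delta/w$, which can be far larger than $\delta$. Equation~\eqref{eq:scale} identifies the narrowest window, $w=s_K^q$, that the modulus allows.

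\subsection{The Penalized Epistemic Calibration Error}

We start from the variational identity used in~\cite{blasiok-loss,berta25}, which here becomes
\[
\TECE=\max_g\E\big[2(Y-\Delta(X))\,g(\Pi(X))-g(\Pi(X))^2\big].
\]
Restricting $g$ to a small set of bins prevents it from fitting the noise in the labels. A Lipschitz penalty prevents it from fitting the noise in the ensemble. Hard bin boundaries would defeat the penalty, so we round at random, as is done for first-order forecasts in~\cite{kakade,blasiok-distance}.

Let $k$ be a power of two and $\mathcal T:=\{i/k:1\le i<k\}$. For $t=i/k$, let $v(t)$ be the largest $v$ such that $2^v$ divides $i$, and put $n_t:=k\,2^{v(t)^2}$. For a distribution function $F$ and $u\in[0,1)$, define
\[
R_uF:=\Big(\frac{\lfloor n_tF(t)+u\rfloor}{n_t}\Big)_{t\in\mathcal T}.
\]
This vector belongs to the set of \emph{bins}
\[
\mathcal Z_k:=\Big\{z\in\prod_{t\in\mathcal T}\{0,\tfrac1{n_t},\dots,1\}:\ z_t\le z_{t'}\text{ whenever }t<t'\text{ and }v(t)=v(t')\Big\}.
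\]
Thresholds on coarse dyadic levels are recorded very precisely. This gives resolution of order $1/k$ in every $W_q$ with $e^{O(k)}$ bins, in line with the classical entropy bound for monotone functions~\cite{birman}. From now on, $k$ is the largest power of two with $|\mathcal Z_k|\le\sqrt N$. The value $k=1$ gives a single bin.

Let $\pi_{n,z}$ be the Lebesgue measure of $\{u\in[0,1):R_u\hat F_{x_n}=z\}$. For $g:\mathcal Z_k\to[-1,1]$, define the empirical gain and the sensitivity
\begin{align*}
\hat S(g)&:=\frac1N\sum_{n=1}^N\sum_{z\in\mathcal Z_k}\pi_{n,z}\big[2(y_n-\hat\Delta(x_n))g(z)-g(z)^2\big],\\
\Lambda(g)&:=\min\Big\{\sum_{t\in\mathcal T}\lambda_t:\ \lambda_t\ge0,\ \ |g(z)-g(z')|\le\sum_{t\in\mathcal T}\lambda_t|z_t-z'_t|\ \text{ for all }z,z'\in\mathcal Z_k\Big\}.
\end{align*}

\begin{definition}[Penalized Epistemic Calibration Error]
With $\kappa:=\sqrt{\log(6/\beta)/K}$,
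\[
\PECE:=\max_{g:\mathcal Z_k\to[-1,1]}\big\{\hat S(g)-4\kappa\Lambda(g)\big\}.
\]
\end{definition}

Without the penalty, this is the usual weighted sum of squared gaps between accuracy and confidence. With it, the PECE is the value of a concave quadratic program in $(g,\lambda)$ with $O(\sqrt N)$ variables and $O(N)$ linear constraints. Its only parameter is $\beta$.

\begin{theorem}\label{thm:upper}
The $\PECE$ has the following properties.
\begin{enumerate}
\item[(i)] For every instance, with probability at least $1-\beta$,
\[
\TECE\ge\PECE-\eta,\qquad \eta:=2\kappa+3N^{-1/4}+\sqrt{8\log(2/\beta)/N}.
\]
\item[(ii)] For every instance, if the data and the ensemble are initial segments of two independent i.i.d.\ sequences and $\beta=1/(5K^2)$, then
\[
\lim_{\min(N,K)\to\infty}\PECE=\TECE\qquad\text{almost surely.}
\]
\item[(iii)] For every $q$, every modulus $\omega$ and every instance in $\mathcal C(\omega,q)$, with probability at least $1-\beta$,
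\[
|\PECE-\TECE|\le C_q\,\rho ,
\]
where $C_q$ depends only on $q$.
\end{enumerate}
\end{theorem}

Part (i) certifies miscalibration without assumptions. Part (ii) gives the consistency sought in~\cite{hoarau}, with no Lipschitz condition and no constraint on the relative growth of $N$ and $K$. Part (iii) and Theorem~\ref{thm:lower} determine the minimax rate jointly in $N$, $K$, $\beta$ and $\omega$, and show that adapting to $\omega$ and $q$ costs only a constant factor.

For Lipschitz $r$, the rate is $(\log N)^{-2}+K^{-1/2}$ in $W_1$ and $(\log N)^{-2}+K^{-1/3}$ in $W_2$. For $\alpha$-H\"older $r$, an ensemble of size of order $(\log N)^{2(q+\alpha)}$ is necessary and sufficient to reach the rate of an infinite ensemble.

\section{Parametric Second-Order Models}\label{section:param}

The logarithmic term arises because $\Pi(X)$ may range over all of $\PP$. Many models are more constrained. We call a family $(\Psi_\theta)_{\theta\in\Theta}$, with $\Theta\subseteq[0,1]^d$ compact, \emph{$\Gamma$-regular} if
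\[
\Gamma^{-1}|\theta-\theta'|\le W_1(\Psi_\theta,\Psi_{\theta'})\le\Gamma|\theta-\theta'|\qquad\text{for all }\theta,\theta'\in\Theta.
\]
For example, a Gaussian posterior on the last layer makes $\Pi(x)$ the law of $\mathrm{sigmoid}(a+\sigma G)$ with $G\sim\mathcal N(0,1)$ and $\sigma\ge0$. On bounded parameter sets this family is regular with $d=2$, after rescaling. Indeed, using the same $G$ is an optimal coupling, so $W_1$ lies between constant multiples of the $L^1$ norms of $(a-a')+(\sigma-\sigma')G$ on $\{|G|\le1\}$ and on the whole space.

For a known regular family we use the products of neighbouring residuals of~\cite{chatterjee,devroye}, after adding noise to hide the error of the ensemble. Noise also serves to stabilize calibration in~\cite{hartline,ciosek}. Here its scale vanishes with $K$, and the target is the unperturbed TECE.

Let $\hat\theta_n$ be a measurable minimizer of $W_1(\Psi_\theta,\hat\Pi(x_n))$ over $\Theta$. Set
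\[
Z_n:=\hat\theta_n+sU_n,\qquad s:=K^{-1/(2+2\alpha)},\qquad e_n:=y_n-\hat\Delta(x_n),
\]
where the $U_n$ are drawn independently with density $\prod_{i\le d}\cos^2(\pi u_i/2)$ on $[-1,1]^d$. Order the $Z_n$ by the time at which a Hilbert curve filling $[-1,2]^d$ first visits them, breaking ties by index. In this order, with $e_{(N+1)}:=e_{(1)}$, let
\[
\hat T_{\mathrm{par}}:=\frac1N\sum_{n=1}^Ne_{(n)}e_{(n+1)}.
\]

\begin{theorem}\label{thm:param}
Let $\omega(t)=\min(1,Lt^\alpha)$. For every instance in $\mathcal C(\omega,1)$ whose predictions $\Pi(x)$ lie in the given $\Gamma$-regular family,
\[
\E|\hat T_{\mathrm{par}}-\TECE|\le C\big(N^{-1/2}+N^{-2\alpha/d}+K^{-\alpha/(1+\alpha)}\big),
\]
where $C$ depends only on $d,\Gamma,L,\alpha$. Conversely, for every $d$ there is a $4$-regular family on which every estimator has worst-case expected error at least $c\,(N^{-1/2}+K^{-\alpha/(1+\alpha)})$. The bound is therefore optimal over regular families when $d\le4\alpha$.
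\end{theorem}

In particular, the TECE of a last-layer Laplace approximation with bounded features and Lipschitz $r$ can be estimated at the rate $N^{-1/2}+K^{-1/2}$.

\section{Discussion \& Conclusion}\label{section:conclusion}

The TECE of any second-order binary classifier can be estimated consistently from a shared ensemble, and~\eqref{eq:rate} is the best accuracy that a modulus of continuity can guarantee.

The dependence on $K$ is a consequence of sharing. If a new ensemble were drawn for each input, $\hat\Pi(X)$ would be independent of $Y$ given $\Pi(X)$. For $r$ that is $\alpha$-H\"older in $W_1$, the projection property of conditional expectation would then give
\[
0\le\E\, r(\Pi(X))^2-\E\big[\E[Y\mid\hat\Pi(X)]^2\big]\le\E\big[(r(\Pi(X))-r(\hat\Pi(X)))^2\big]=O(K^{-\alpha}),
\]
while $\E[Y\hat\Delta]=\E[Y\Delta]$ and $\E\hat\Delta^2=\E\Delta^2+O(1/K)$. Unlimited labels would thus determine the TECE to within $O(K^{-\alpha})$. With a shared ensemble they determine it only to within order $K^{-\alpha/(1+\alpha)}$.

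Our results are theoretical, and we have not optimized constants or run experiments. At realistic sample sizes the PECE uses very few thresholds, so Theorem~\ref{thm:param} is the more useful guarantee when it applies. We do not claim that its term $N^{-2\alpha/d}$ is optimal for $d>4\alpha$, and we have not treated more than two classes.

\appendix
\section{Proofs}\label{app:proofs}

Concavity and monotonicity give $\omega(t)\ge t$ on $[0,1]$ and
\begin{equation}\label{eq:concave}
\omega(s)\min(1,t/s)\le\omega(t)\le\omega(s)\max(1,t/s)\qquad(s>0,\ t\ge0).
\end{equation}
Since $\omega\circ W_q$ is a metric, a function with modulus $\omega$ on a subset of $\PP$ extends to the whole space with the same modulus and bounds (McShane's extension, followed by clipping). It therefore suffices to check the modulus on the range of $x\mapsto\Pi(x)$.

Our examples are built from two laws. The law $A$ is uniform on $\{1/4,3/4\}$. The law $B$ gives masses $1/8,3/4,1/8$ to the points $0,1/2,1$. Both have mean $1/2$ and variance $1/16$. Their supports are at distance $1/4$, and $W_1(A,B)=\int|F_A-F_B|=1/4$.

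\subsection{Proof of Proposition~\ref{prop:counter}}

Let $X=Y$ be uniform on $\{0,1\}$, and let $\Pi$ be uniform on the two classifiers $h^+(x)=1/4+x/2$ and $h^-(x)=3/4-x/2$. Then $\Pi(0)=\Pi(1)=A$. We may take $r\equiv1/2$, which makes $\nu$ Lipschitz in every $W_q$ and gives $\TECE=0$.

Let $f$ be the fraction of copies of $h^-$ in $H$. If the partition separates the two prediction vectors, each nonempty bin contains a single input $x$. It has accuracy $x$ and trust $1/16$. Since $|x-h^+(x)|=1/4$ and $|x-h^-(x)|=3/4$,
\[
\EECE=\Big|\frac{1-f}{16}+\frac{9f}{16}-\frac1{16}\Big|=\frac f2,
\]
and $f\to1/2$ almost surely. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

For each term of~\eqref{eq:rate} we construct two hypotheses, each an instance or a mixture of instances with a common TECE. Their TECE values differ by at least a universal multiple of that term. An estimator whose error is below half this gap with probability at least $1-\beta$ on every instance would give a test whose two error probabilities sum to at most $2\beta$.

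For any test, this sum is at least $1-\mathrm{TV}$ and at least $\frac12e^{-\mathrm{KL}}$, where TV and KL compare the two laws of the observations~\cite[Chapter~2]{tsybakov}. Since $\beta\le1/5$ and $5^{-9/10}<1/4$, we get a contradiction as soon as
\begin{equation}\label{eq:test}
\mathrm{TV}\le1/2\qquad\text{or}\qquad\mathrm{KL}\le\ell/10 .
\end{equation}
The theorem follows by choosing the largest of the three terms. Within each pair, the hypotheses share the functions $\Delta$ and $EU$.

\paragraph{The ensemble term.}
Write $s=s_K$, $w=s^q\le1$ and $\gamma=\delta/40$, so that $\gamma/w=\omega(s)/40$. Let $\psi(x)=x^2/2$ for $|x|\le1$ and $\psi(x)=|x|-1/2$ otherwise. Under both hypotheses, $Y$ is a fair coin, $V$ is independent of $Y$ with density proportional to $e^{-\psi(\cdot/w)}$, and $X=(V,Y)$.

A classifier is indexed by independent variables $G_0$, $G_1$, $\zeta_A\sim A$ and $\zeta_B\sim B$. At $x=(x',y)$ it predicts
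\[
h(x',y)=\begin{cases}\zeta_B&\text{if }G_y\le x',\\ \zeta_A&\text{otherwise.}\end{cases}
\]
Under $\Pi^0$, both $G_0$ and $G_1$ are standard normal. Under $\Pi^1$, the mean of $G_1$ is changed to $-\gamma$. Even when these indices are observed, $\mathrm{KL}=K\gamma^2/2\le\ell/3200$, so~\eqref{eq:test} holds.

Let $\Psi_\theta=(1-\theta)A+\theta B$, and let $\Phi$ be the standard normal distribution function. Then
\[
\Pi^0(X)=\Psi_{\Phi(V)},\qquad\Pi^1(X)=\Psi_{\Phi(\tau)},\qquad\tau:=V+\gamma Y .
\]
In both cases $\Delta\equiv1/2$ and $EU\equiv1/16$. Under $\Pi^0$ we have $r\equiv1/2$ and $\TECE=0$. Under $\Pi^1$ the prediction determines $\tau$. Viewing $r$ as a function of $\tau$, Bayes' rule gives
\[
\operatorname{logit}r(\tau)=\psi(\tau/w)-\psi((\tau-\gamma)/w).
\]
Since $\psi'$ is $1$-Lipschitz and bounded by $1$, the right-hand side is $(\gamma/w^2)$-Lipschitz and at most $\gamma/w$ in absolute value. It equals $-\gamma/w$ for $\tau\le-w$ and $\gamma/w$ for $\tau\ge w+\gamma$. Let $\bar\tau$ be the projection of $\tau$ onto $[-1,2]$. The sigmoid is $\frac14$-Lipschitz, so
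\begin{equation}\label{eq:rtau}
|r(\tau)-r(\tau')|\le\frac{\omega(s)}{80}\min\Big(1,\frac{|\bar\tau-\bar\tau'|}{s^q}\Big).
\end{equation}
Put $W=W_q(\Psi_{\Phi(\tau)},\Psi_{\Phi(\tau')})$. Any coupling moves mass at least $|\Phi(\tau)-\Phi(\tau')|$ over a distance of at least $1/4$, and $\Phi'>1/20$ on $[-1,2]$. Hence $|\bar\tau-\bar\tau'|\le20(4W)^q\le(80W)^q$. By~\eqref{eq:rtau} and~\eqref{eq:concave},
\[
|r(\tau)-r(\tau')|\le\omega(s)\min(1,W/s)\le\omega(W),
\]
so the instance belongs to $\mathcal C(\omega,q)$.

Finally, $P(V\le-w)\ge e^{-1/2}/(2+2e^{-1/2})>1/6$. On the event $\{Y=0,V\le-w\}$ we have $|r-1/2|=\frac12\tanh(\omega(s)/80)\ge\omega(s)/320$. Thus $\TECE\ge\omega(s)^2/(12\cdot320^2)$ under $\Pi^1$.

\paragraph{The entropy term.}
Let $m=\lceil16\log N\rceil\le17\log N$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{0,1\}^m$. A greedy choice therefore gives a set $\mathcal V\subseteq\{0,1\}^m$ with $|\mathcal V|\ge e^{m/8}\ge N^2$ and pairwise distances at least $m/4$.

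For $x\in\mathcal V$, let $\Psi^x$ be the law of $(I-1+\zeta)/m$, where $I$ is uniform on $\{1,\dots,m\}$ and, given $I$, $\zeta$ has law $A$ if $x_I=0$ and law $B$ otherwise. Each coordinate in which $x$ and $x'$ differ contributes $1/(4m^2)$ to $\int|F_{\Psi^x}-F_{\Psi^{x'}}|$. Hence $W_q(\Psi^x,\Psi^{x'})\ge W_1(\Psi^x,\Psi^{x'})\ge1/(16m)$ for $x\ne x'$.

Identify $\mathcal V$ with a finite subset of $\mathbb R^2$, and let $X$ be uniform on it. Let $h(x)$ be the quantile of $\Psi^x$ at a uniformly random level, so that $\Pi(x)=\Psi^x$. Under the first hypothesis $r\equiv1/2$. Under the second, $r(\Psi^x)=1/2+a\varepsilon_x$, with independent uniform signs $\varepsilon_x$ and $a=\frac12\omega(1/(16m))$.

Every choice of signs gives an instance of $\mathcal C(\omega,q)$ with $\Delta\equiv1/2$ and $\TECE=a^2$. By~\eqref{eq:concave}, $a\ge\omega(1/\log N)/544$. When the inputs are distinct, the labels are independent fair coins under both hypotheses. Therefore $\mathrm{TV}\le N^2/(2|\mathcal V|)\le1/2$.

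\paragraph{The confidence term.}
Take a single input with $\Pi(x)=A$. Let $P(Y=1)$ be $3/4-\epsilon$ or $3/4$, where $\epsilon=\frac18\min(1,\sqrt{\ell/N})$. The TECE values differ by $\epsilon(1/2-\epsilon)\ge3\epsilon/8$. Bounding the divergence of one label by its $\chi^2$ divergence gives $\mathrm{KL}\le16N\epsilon^2/3\le\ell/12$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We need three lemmas, concerning the bins, their approximation power and the noise of the ensemble. The constant $C_q$ may change from line to line.

\begin{lemma}\label{lem:bins}
For every power of two $k$, we have $|\mathcal Z_k|\le2^{8k}$. In particular, the chosen $k$ exceeds $(\log N)/32$. Moreover, for all $F,F'$ and $t\in\mathcal T$,
\[
|(R_uF)_t-F(t)|\le\frac1{n_t},\qquad\int_0^1|(R_uF)_t-(R_uF')_t|\,du=|F(t)-F'(t)|.
\]
\end{lemma}

\begin{proof}
For $0\le v<\log_2k$, there are $m=k2^{-v-1}$ thresholds with $v(t)=v$, and they share the value $n_t=n:=k2^{v^2}$. The number of nondecreasing assignments to them is
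\[
\binom{n+m}{m}\le\big(e(1+2^{v^2+v+1})\big)^m\le2^{(v^2+v+4)m}.
\]
Since $\sum_{v\ge0}2^{-v-1}(v^2+v+4)=8$, the first claim follows. Maximality of $k$ gives $\sqrt N<|\mathcal Z_{2k}|\le2^{16k}$. The last two claims hold because $a\mapsto\lfloor n_ta+u\rfloor/n_t$ is nondecreasing, lies within $1/n_t$ of $a$, and has average $a$ over $u$.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $f:\PP\to[-1,1]$ satisfy $|f(\Psi)-f(\Psi')|\le2\omega(W_q(\Psi,\Psi'))$, and let $1/k\le s\le1$. There is $g:\mathcal Z_k\to[-1,1]$ with
\[
\sup_{\Psi,u}|g(R_uF_\Psi)-f(\Psi)|\le C_q\,\omega(s),\qquad\Lambda(g)\le C_q\,\omega(s)/s^q .
\]
\end{lemma}

\begin{proof}
Put $c_t=1/k$ if $q=1$ and $c_t=(2^{v(t)}/k)^q$ if $q>1$. Define $\|z\|_c=\sum_{t\in\mathcal T}c_t|z_t|$, and identify each distribution function with its restriction to $\mathcal T$. Then
\begin{equation}\label{eq:weights}
\sum_tc_t\le C_q,\qquad\sum_t\frac{c_t}{n_t}\le k^{-q}\sum_{v\ge0}2^{v(q-1)-v^2}\le C_qk^{-q}.
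\end{equation}
For $q>1$, the first sum is the geometric sum $\frac12\sum_{0\le v<\log_2k}(2^v/k)^{q-1}$. The second bound uses $c_t\le(2^{v(t)}/k)^q$, which also holds for $q=1$.

Any $m\ge1$ consecutive thresholds have total weight at least $(m/(2k))^q$. This is clear for $q=1$. For $q>1$, it holds because $m$ consecutive integers include a multiple of a power of two larger than $m/2$.

Let $Q,Q'$ be the quantile functions of $\Psi,\Psi'$. For $a\in(0,1)$, let $m(a)$ count the thresholds $t$ with $\min(Q(a),Q'(a))\le t<\max(Q(a),Q'(a))$. These thresholds are consecutive, and $|Q(a)-Q'(a)|\le(m(a)+1)/k$. A given $t$ is counted for a set of levels $a$ of measure $|F_\Psi(t)-F_{\Psi'}(t)|$. Hence $\int_0^1(m(a)/(2k))^q\,da\le\|F_\Psi-F_{\Psi'}\|_c$, and Minkowski's inequality gives
\begin{equation}\label{eq:wq}
W_q(\Psi,\Psi')\le1/k+2\|F_\Psi-F_{\Psi'}\|_c^{1/q}.
\end{equation}
Combining~\eqref{eq:concave} and~\eqref{eq:wq} with $s\ge1/k$ and $x\le1+x^q$, we obtain
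\[
|f(\Psi)-f(\Psi')|\le8\omega(s)+\lambda\|F_\Psi-F_{\Psi'}\|_c,\qquad\lambda:=4\omega(s)/s^q .
\]
The function $g_0(z)=\inf_\Psi\{f(\Psi)+\lambda\|z-F_\Psi\|_c\}$ is therefore $\lambda$-Lipschitz for $\|\cdot\|_c$ and satisfies $f(\Psi)-8\omega(s)\le g_0(F_\Psi)\le f(\Psi)$. By Lemma~\ref{lem:bins} and~\eqref{eq:weights},
\[
|g_0(R_uF_\Psi)-g_0(F_\Psi)|\le C_q\lambda k^{-q}\le4C_q\,\omega(s).
\]
Let $g$ be $g_0$ clipped to $[-1,1]$. The choice $\lambda_t=\lambda c_t$ shows that $\Lambda(g)\le C_q\lambda$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $D_n=\sup_t|\hat F_{x_n}(t)-F_{x_n}(t)|$ and $\bar D_N=\frac1N\sum_{n\le N}D_n$. Then
\[
|\hat\Delta(x_n)-\Delta(x_n)|\le W_1(\hat\Pi(x_n),\Pi(x_n))\le D_n,\qquad\E D_n^2\le\frac2K,\qquad P\Big(\sup_{N\ge1}\bar D_N>\kappa\Big)\le\frac\beta2 .
\]
\end{lemma}

\begin{proof}
The first claim follows from $W_1=\int_0^1|\hat F_{x_n}-F_{x_n}|$. The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart} gives $P(D_n>a\mid x_n)\le2e^{-2Ka^2}$. Hence $\E e^{KD_n^2}\le1+\int_0^\infty2e^{-y}dy=3$, and Jensen's inequality gives the second claim.

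Given $H$, the variables $e^{KD_n^2}$ are i.i.d., so their running averages form a nonnegative reverse martingale. By convexity, these averages dominate $e^{K\bar D_N^2}$. Applying Doob's maximal inequality given $H$ and then averaging over $H$ yields $P(\sup_N\bar D_N>\kappa)\le3e^{-K\kappa^2}=\beta/2$.
\end{proof}

\paragraph{An oracle inequality.}
Let $S_N(g)$ be $\hat S(g)$ computed with the exact $F_{x_n}$ and $\Delta(x_n)$:
\[
S_N(g)=\frac1N\sum_{n=1}^N\int_0^1\big[2(y_n-\Delta(x_n))g(R_uF_{x_n})-g(R_uF_{x_n})^2\big]du .
\]
Since $F_X$ is a function of $\Pi(X)$, conditioning on $\Pi(X)$ gives
\begin{equation}\label{eq:pop}
\E S_N(g)=\TECE-\mathcal E(g),\qquad\mathcal E(g):=\E\int_0^1\big(b(\Pi(X))-g(R_uF_X)\big)^2du .
\end{equation}
On $[-1,1]^2$, the map $(e,a)\mapsto2ea-a^2$ is $2$-Lipschitz in $e$ and $4$-Lipschitz in $a$, with values in $[-3,1]$. By Lemma~\ref{lem:bins}, $\int_0^1|g(R_u\hat F_{x_n})-g(R_uF_{x_n})|\,du\le\Lambda(g)D_n$. Thus, simultaneously for all $g$,
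\begin{equation}\label{eq:swap}
|\hat S(g)-S_N(g)|\le(2+4\Lambda(g))\bar D_N .
\end{equation}

Next let $\Xi_N=\sup_g|S_N(g)-\E S_N(g)|$, which does not involve the ensemble. Let $\pi^\circ_{n,z}$ be the bin weights computed from $F_{x_n}$, and $p_z=\E\pi^\circ_{1,z}$. The averages over $n$ of $\pi^\circ_{n,z}$ and of $(y_n-\Delta(x_n))\pi^\circ_{n,z}$ each have variance at most $p_z/N$. They enter $S_N(g)$ with coefficients bounded by $1$ and $2$ respectively, so
\[
\E\,\Xi_N\le3\sum_z\sqrt{p_z/N}\le3\sqrt{|\mathcal Z_k|/N}\le3N^{-1/4}.
\]
Changing one data point changes $\Xi_N$ by at most $4/N$. McDiarmid's inequality gives
\begin{equation}\label{eq:mcd}
P\big(\Xi_N>3N^{-1/4}+a\big)\le e^{-Na^2/8}\qquad(a>0).
\end{equation}

On the event $\bar D_N\le\kappa$, equations~\eqref{eq:pop} and~\eqref{eq:swap} show that, for every $g$,
\[
-\mathcal E(g)-8\kappa\Lambda(g)-2\kappa-\Xi_N\le\hat S(g)-4\kappa\Lambda(g)-\TECE\le2\kappa+\Xi_N .
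\]
Maximizing over $g$, we conclude that on this event
\begin{equation}\label{eq:oracle}
-\inf_g\big\{\mathcal E(g)+8\kappa\Lambda(g)\big\}-2\kappa-\Xi_N\le\PECE-\TECE\le2\kappa+\Xi_N .
\end{equation}

\paragraph{Part (i).}
By Lemma~\ref{lem:noise} and~\eqref{eq:mcd}, with probability at least $1-\beta$ we have both $\bar D_N\le\kappa$ and $2\kappa+\Xi_N\le\eta$. The claim follows from~\eqref{eq:oracle}.

\paragraph{Part (ii).}
Here $\kappa\to0$ as $K\to\infty$, and the values of $\beta$ are summable in $K$. By Lemma~\ref{lem:noise} and the Borel--Cantelli lemma, almost surely~\eqref{eq:oracle} holds for all large $K$ and all $N$. By~\eqref{eq:mcd}, $\Xi_N\to0$ almost surely. It remains to show that the deterministic infimum in~\eqref{eq:oracle} tends to zero.

Fix $\epsilon>0$. The space $(\PP,W_1)$ is compact, so Lipschitz functions are dense in $L^2$ of the law of $\Pi(X)$. Choose $f:\PP\to[-1,1]$, Lipschitz with some constant $L\ge1$, such that $\E(b-f)^2(\Pi(X))\le\epsilon$. Lemma~\ref{lem:approx} with $q=1$, $\omega(t)=\min(1,Lt)$ and $s=1/k$ gives a function $g$ with
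\[
\mathcal E(g)+8\kappa\Lambda(g)\le2\epsilon+2(C_1L/k)^2+8C_1L\kappa .
\]
Since $k\to\infty$ with $N$, the upper limit is at most $2\epsilon$, and $\epsilon$ was arbitrary.

\paragraph{Part (iii).}
Both $\PECE$ and $\TECE$ lie in $[0,1]$. If $\ell\ge\min(N,K)$, then $\rho\ge1$ and there is nothing to prove. Otherwise $\kappa\le2\delta$, and we work on the event of part~(i).

Since $|\Delta_\Psi-\Delta_{\Psi'}|\le W_q(\Psi,\Psi')\le\omega(W_q(\Psi,\Psi'))$, Lemma~\ref{lem:approx} applies to $f=b$. Take $s=\max(1/k,s_K)$, so that $\delta\le s^q\omega(s)$. The resulting $g$ satisfies
\[
\mathcal E(g)+8\kappa\Lambda(g)\le C_q\big(\omega(s)^2+\delta\,\omega(s)/s^q\big)\le2C_q\,\omega(s)^2 .
\]
By Lemma~\ref{lem:bins} and~\eqref{eq:concave}, $\omega(1/k)\le32\,\omega(1/\log N)$, so $\omega(s)^2\le32^2\rho$. Finally, $\eta\le C\rho$ for a universal $C$, because
\[
\delta=s_K^q\omega(s_K)\le\omega(s_K)^2,\qquad N^{-1/4}\le\frac{C}{(\log N)^2}\le C\,\omega\Big(\frac1{\log N}\Big)^2,\qquad\log(2/\beta)\le2\ell .
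\]
Substituting these bounds in~\eqref{eq:oracle} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:param}}

Constants $C$ depend only on $d,\Gamma,L,\alpha$. We write $\E_H$ for expectation given the ensemble and drop the index $n$ for a generic observation. Define $\theta$ by $\Pi(X)=\Psi_\theta$. By Lemma~\ref{lem:noise} and the choices of $\hat\theta$ and $s$,
\begin{equation}\label{eq:theta}
|\hat\Delta-\Delta|\le D,\qquad|\hat\theta-\theta|\le2\Gamma D,\qquad\E D^2\le2s^{2+2\alpha}.
\end{equation}
The function $b(\theta):=b(\Psi_\theta)$ is $\alpha$-H\"older on $\Theta$. Extend it to an $\alpha$-H\"older function from $\mathbb R^d$ to $[-1,1]$, and convolve it with a smooth compactly supported probability kernel at scale $s$. The result $g:\mathbb R^d\to[-1,1]$ is $\alpha$-H\"older with constant $C$, is $Cs^{\alpha-1}$-Lipschitz, and satisfies $|g-b|\le Cs^\alpha$.

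Given $H$, the pairs $(Z_n,e_n)$ are i.i.d. Let $\mu(z)=\E_H[e\mid Z=z]$ and $T_H=\E_H\,\mu(Z)^2$.

\paragraph{Step 1: $\mu$ is close to $g$.}
Put $\xi=Y-r(\Pi(X))$ and $m(z)=\E_H[\xi\mid Z=z]$, choosing a version with $|m|\le1$ everywhere. Let $\hat p$ and $p$ be the densities of $Z=\hat\theta+sU$ and $Z^\circ:=\theta+sU$ given $(X,H)$. Define
\[
\|m\|^2=\E_H\,m(Z)^2,\qquad\chi^2=\E_H\int(\sqrt{\hat p}-\sqrt p)^2 .
\]
The square root of the density of $U$ is Lipschitz with compact support. Hence $\chi^2\le C\,\E_H|\hat\theta-\theta|^2/s^2$, and $\E\chi^2\le Cs^{2\alpha}$ by~\eqref{eq:theta}.

Since $\E_H[\xi\mid\theta]=0$, we have $\E_H[\xi\,m(Z^\circ)]=0$. The identity $\hat p-p=2\sqrt{\hat p}(\sqrt{\hat p}-\sqrt p)-(\sqrt{\hat p}-\sqrt p)^2$ and the Cauchy--Schwarz inequality then give
\[
\|m\|^2=\E_H[\xi\,m(Z)]=\E_H\Big[\xi\int m\,(\hat p-p)\Big]\le2\|m\|\chi+\chi^2 .
\]
Thus $\|m\|\le3\chi$. Now
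\[
\mu(Z)-g(Z)=m(Z)+\E_H\big[\Delta-\hat\Delta+b(\theta)-g(Z)\mid Z\big],
\]
and the expression in brackets is at most $D+Cs^\alpha+Cs^{\alpha-1}D$ in absolute value. With~\eqref{eq:theta}, we obtain
\begin{equation}\label{eq:mu}
\E\big(\mu(Z)-g(Z)\big)^2\le Cs^{2\alpha}.
\end{equation}

\paragraph{Step 2: $T_H$ is close to the TECE.}
We have the two identities
\begin{align*}
T_H&=\E_H\big[2e\,g(Z)-g(Z)^2\big]+\E_H\big(\mu(Z)-g(Z)\big)^2,\\
\TECE&=\E\big[2(Y-\Delta)g(Z^\circ)-g(Z^\circ)^2\big]+\E\big(b(\theta)-g(Z^\circ)\big)^2 .
\end{align*}
Their first terms differ by at most $Cs^{\alpha-1}\E_HD$, and $|b(\theta)-g(Z^\circ)|\le Cs^\alpha$. By~\eqref{eq:theta} and~\eqref{eq:mu},
\[
\E|T_H-\TECE|\le Cs^{2\alpha}=CK^{-\alpha/(1+\alpha)}.
\]

\paragraph{Step 3: $\hat T_{\mathrm{par}}$ is close to $T_H$.}
Given $H$ and $Z_1,\dots,Z_N$, the order is fixed and the $e_n$ are independent, with means $\mu(Z_n)$ and values in $[-1,1]$. Each product in $\hat T_{\mathrm{par}}$ is correlated with at most two others, so the conditional variance is at most $3/N$. The conditional mean is
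\[
\frac1N\sum_n\mu(Z_n)^2-\frac1{2N}\sum_n\big(\mu(Z_{(n)})-\mu(Z_{(n+1)})\big)^2 .
\]
The first term is within $N^{-1/2}$ of $T_H$ in $L^1$. By~\eqref{eq:mu} and the H\"older property of $g$, the subtracted term has expectation at most
\[
Cs^{2\alpha}+\frac CN\,\E\sum_n|Z_{(n)}-Z_{(n+1)}|^{2\alpha}.
\]
The Hilbert curve is a $(1/d)$-H\"older map from $[0,1]$ onto the cube, so $\sum_n|Z_{(n)}-Z_{(n+1)}|^d\le C$. By Jensen's inequality if $2\alpha\le d$, and by boundedness otherwise, the last term is at most $CN^{-\min(1,2\alpha/d)}$. Together with Step~2, this proves the upper bound.

\paragraph{Lower bound.}
The family $\Psi_\theta=(1-\theta)A+\theta B$, $\theta\in[0,1]$, satisfies $W_1(\Psi_\theta,\Psi_{\theta'})=|\theta-\theta'|/4$. Embedded along an edge of $[0,1]^d$, it is $4$-regular. The constructions for the ensemble and confidence terms of Theorem~\ref{thm:lower} take all their predictions in this family. Applying them with $q=1$, modulus $\min(1,t^\alpha)$ and $\beta=1/5$, and then using Markov's inequality, gives the claim. \qed

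\end{document}
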